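# The Price of Avoiding Catastrophic Failures in Byzantine-Resilient Federated Learning under Heterogeneity and Heavy Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—Heavy-tailed noise and Byzantine clients can make the loss of a federated model rise abruptly during training. Existing guarantees bound gradient norms and do not exclude such catastrophic failures. We determine what it costs to exclude them. For a tolerance $\gamma\ge0$, we characterize, up to constant factors, the number of rounds needed to reach stationarity with high probability while the loss of the broadcast model never rises by more than $\gamma$. At $\gamma=0$, the usual multiplicative dependence on the Byzantine fraction and the logarithmic union-bound factor are both necessary for every algorithm. Both costs fall roughly as $1/\gamma$, and above an explicit threshold the full linear speedup returns, even with a constant fraction of Byzantine clients. A polynomial-time algorithm attains the whole trade-off. The Byzantine lower bound already holds for convex losses in one dimension, and it slows down runs in which nobody attacks.**

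***Index Terms*—Federated learning, Byzantine resilience, heavy tails, catastrophic failure, minimax complexity**

## I. Introduction

In federated learning (FL) [2], a server repeatedly sends a model to $n$ clients and updates it from their replies. A fraction $\delta$ of the clients may be Byzantine and reply arbitrarily. Under finite variance, robust aggregation of local momenta reaches an $\epsilon$-stationary point in $O((\delta+1/n)\epsilon^{-4})$ rounds to leading order, provided that $\epsilon$ exceeds a floor set by data heterogeneity [3]–[5].

Gradient noise in FL is often heavy-tailed, and training then exhibits *catastrophic failures*, in which an accurate model suddenly becomes poor [6], [7]. Tao, Zhang, Wang, Yu, Cheng and Dressler [1] observed these failures in the Byzantine setting. For gradients with a finite moment of order $h\in(1,2]$, they combined clipping with normalized momentum and proved that

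$$O\Big(\big(\sqrt\delta+\tfrac1n\big)\log(T/\omega)\,\epsilon^{-\frac{3h-2}{h-1}}\Big)\tag{1}$$

rounds suffice with probability $1-\omega$, where $T$ is the horizon. They regard the factor $\sqrt\delta$ as inherent to high-probability analysis [1, Remark 3].

This guarantee concerns the average gradient norm, so it does not rule out the failures that motivate it. In fact, the loss can grow without bound while the guarantee holds (Section IV). We therefore ask: *how fast can training be if catastrophic failures are forbidden?*

### A. Our Contributions

We measure failure by the *drawdown*, the largest rise of the loss from any broadcast model to a later one. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap and $G$ the moment bound. For a drawdown tolerance $\gamma\ge0$, put

$$q=\frac h{h-1},\qquad N=\Big(\frac G\epsilon\Big)^q,\qquad \bar\gamma=\gamma\vee\frac{\epsilon^2}L,\qquad K=\frac\Delta{\bar\gamma}.\tag{2}$$

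**1. The Optimal Trade-off:** Under the conditions of Theorem 4, the minimax number of rounds is

$$T^\star\asymp\frac{L\Delta}{\epsilon^2}\Big(1+\frac Nn\Big)+K\Big(\delta+\frac{\log(K/\omega)}n\Big)N.\tag{3}$$

The first term is the cost of fault-free optimization. The second is the cost of verifying progress each time the loss falls by $\bar\gamma$.

**2. An Algorithm for Every Tolerance:** Theorem 1 attains (3) in polynomial time under the assumptions of [1]. At $\gamma=0$, it replaces $\sqrt\delta\log(T/\omega)$ in (1) by $\delta$, and the loss never increases. For fixed $\gamma>0$, the Byzantine term is of lower order as $\epsilon\to0$.

**3. Lower Bounds for All Algorithms:** Theorems 2 and 3 allow arbitrary messages, memory and randomization. To our knowledge, they are the first to relate convergence speed to drawdown. They identify the factor $\delta+\log(K/\omega)/n$ as the exact price of monotone training.

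### B. Technical Challenges

Byzantine clients that attack repeatedly can be identified, so a lower bound cannot rely on repeated attacks. We show that the threat of a single attack, at an unknown place, limits the speed everywhere. The factor $\log K$ needs many independent opportunities to fail. An algorithm could hedge against these by saving easy progress and spending it during risky moves. Our hard function prevents this by revealing each new direction only at points where almost no progress has been saved.

For the upper bound, gradients must be estimated online, since each estimate determines the next query. Aggregating each round separately pays for the Byzantine clients at every step. We pay once per block of steps, with exponential confidence and no logarithmic loss.

### C. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\wedge$ and $\vee$ for minimum and maximum, and $s_+=s\vee0$. The letters $C,C',C''$ denote absolute constants. The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on $h$ and on the margin $\nu$ of Section III-B.

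## II. Related Work

**Byzantine Resilience and Heavy Tails:** Robust momentum methods are analyzed in [3]–[5], [9]. The closest upper bound is [1], which builds on the single-machine analysis of [11]. For homogeneous clients with almost surely bounded noise, a history-based defense improves $\delta$ to $\delta^2$ [10]. For $h=2$, Shi et al. [8] prove a lower bound of order $\delta\epsilon^{-4}$ for methods that communicate through a worst-case robust aggregator. Our lower bound has no such restriction, and our algorithm lies outside their class.

**Lower-Bound Techniques:** Theorem 3 builds on the chain functions of [12] and on their combination with rarely informative gradients [13], [14]. Theorem 2 uses the contamination argument of robust statistics, in the batch form found in [20].

**Online Robust Estimation:** Kane et al. [15] filter clients by their concatenated histories. Their efficient estimator loses a logarithm of the horizon. We adopt their viewpoint and the spectral filter of [16], but choose the weights by the indefinite least-squares principle of $H^\infty$ filtering [19]. Lemma 4 combines Gaussian PAC-Bayesian smoothing [18] with a minimax argument as in [17].

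**Safe Learning:** Safe optimization [21] and conservative bandits [22] also constrain the points that are tried, by comparison with a fixed threshold or baseline. Drawdown compares with the best model so far, which is why its cost recurs throughout training.

## III. Preliminaries

### A. Federated Learning Setup

The honest clients form a set $\mathcal H\subseteq[n]$. Client $i\in\mathcal H$ has a loss $\mathcal L_i:\mathbb R^d\to\mathbb R$, and the objective is $\mathcal L=|\mathcal H|^{-1}\sum_{i\in\mathcal H}\mathcal L_i$.

In round $t=0,\dots,T-1$, the server broadcasts $x_t$, where $x_0=0$. Each honest client obtains one stochastic gradient $g_i(x_t)$ from a fresh independent sample and may send any message. All parties may keep state, randomize and know the problem parameters. They learn about the losses only through these stochastic gradients.

**Assumption 1** (Smoothness)**.** Each $\nabla\mathcal L_i$ is $L$-Lipschitz, and $\mathcal L(0)-\inf\mathcal L\le\Delta$.

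**Assumption 2** (Heterogeneity)**.** For all $x$, $\ |\mathcal H|^{-1}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L(x)\|^2\le H^2$.

**Assumption 3** (Heavy Tails)**.** For all $x$ and $i\in\mathcal H$, $\ \mathbb E g_i(x)=\nabla\mathcal L_i(x)$ and $\mathbb E\|g_i(x)\|^h\le G^h$.

### B. Byzantine Fault Model

At most $f=\delta n$ clients are Byzantine, and their identities are fixed before training. They may collude, and they see everything except future randomness. As in [1], we assume $n\ge(2+\nu)f$ for a constant $\nu\in(0,1]$.

### C. Resilience without Catastrophic Failures

**Definition 1** (Stable Resilience)**.** An algorithm is *$(\epsilon,\gamma,\omega)$-stable* if it returns a nonempty list of its broadcast models and, for every admissible instance and adversary, the following both hold with probability at least $1-\omega$:

1. The average of $\|\nabla\mathcal L\|$ over the list is at most $\epsilon$.
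2. The drawdown $\max_{s\le t}\,[\mathcal L(x_t)-\mathcal L(x_s)]$ is at most $\gamma$.

We denote by $T^\star$ the least number of rounds that suffices in every dimension.

Our lower bounds use only a weak consequence of the first condition: some broadcast model has gradient norm at most $\epsilon$.

## IV. Brittleness of Gradient-Norm Guarantees

The algorithms of [1] aggregate clipped momenta and move a distance $\eta$ against the aggregate. They use a $(\delta,\kappa)$-robust rule, whose squared distance from the mean of any $n-f$ inputs is at most $\kappa$ times the variance of those inputs.

**Proposition 1.** Let $f\ge1$, $H>0$ and $s=G\wedge(H/\sqrt{3\delta})$. There are a noiseless one-dimensional instance with $\Delta\le H^2/L$ and an attack under which Algorithms 2 and 3 of [1], with any $(\delta,\kappa)$-robust rule, satisfy $\mathcal L(x_t)-\mathcal L(x_0)\ge\delta s\eta t/2$ for all $t$.

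*Proof.* Let $\mathcal L_i'(x)=s_i\cdot(1\wedge(1+Lx/s)_+)$. Take $s_i=s$ for $f$ honest clients and $s_i=-\delta s/2$ for the other $n-2f$. The $s_i$ have mean in $[\delta s/2,2\delta s]$ and mean square at most $3\delta s^2$, so the assumptions hold.

The Byzantine clients copy the second group. Then $n-f$ inputs are identical and negative, and robustness forces the aggregate to equal them. Hence $x_t=\eta t$. □

With the step size of [1], $\eta T$ grows polynomially in $T$. The drawdown therefore needs a guarantee of its own.

## V. Stable Descent with History-Based Aggregation

### A. Algorithm Design

Training is organized in steps, epochs and phases. A *step* spends $b$ rounds at one model. An *epoch* has at most $m$ steps, over which the server accumulates evidence about the clients. A *phase* has $J$ epochs and either lowers the loss or ends training.

With constants $C_1,C_2$ that depend only on $\nu$ and are fixed below, set

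$$\epsilon_0=\frac\epsilon{C_2},\quad N_0=\Big(\frac G{\epsilon_0}\Big)^q,\quad \lambda=\epsilon_0N_0,\quad b=\Big\lceil\frac{N_0}n\Big\rceil,\quad r=\frac{nb}{N_0},$$

$$m=1\vee\Big\lceil\frac fr\Big\rceil,\quad M=mr,\quad \Lambda=\frac{C_1m\epsilon_0^2n^2}f,\quad J=\Big\lceil\frac{4L\bar\gamma}{\epsilon^2m}\vee\frac{\log(34K/\omega)}M\Big\rceil .$$

Then $r\ge1$ and $f\vee m\le M\le f+r$. Moreover, $b>1$ implies $r\le2$, and $m>1$ implies $r<f$. Thus, for $f\ge1$,

$$\text{either }M\le3f\quad\text{or}\quad m=b=1.\tag{4}$$

**Algorithm 1: One Epoch**

Set $c_i=1$ for all $i\in[n]$. For $s=1,\dots,m$:

1. **Collect.** Broadcast the current model $x^{(s)}$ for $b$ rounds. Client $i$ clips each stochastic gradient $g$ to $(1\wedge\lambda/\|g\|)g$ and sends the average $y_s^i$. Let $Y_i=(y_1^i,\dots,y_s^i)$.
2. **Filter.** Let $\bar Y_c$ be the $c$-weighted mean of the $Y_i$, and let $\Sigma_c=\sum_ic_i(Y_i-\bar Y_c)(Y_i-\bar Y_c)^\top$. While $\|\Sigma_c\|\ge\Lambda$:
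   - Take a top unit eigenvector $v$ and set $\tau_i=(\langle v,Y_i\rangle-\operatorname{median}_{j\in[n]}\langle v,Y_j\rangle)^2$.
   - Update $c_i\leftarrow c_i(1-\tau_i/\max_{j:c_j>0}\tau_j)$ for all $i$.
   - If $\sum_i(1-c_i)>(1+\nu/2)f$, *abort* the epoch without completing this step.
3. **Estimate.** Among real vectors $w$ supported on $\{i:c_i>0\}$ with $\sum_iw_i=1$, let $w_s$ minimize
$$\Lambda\sum_i\frac{w_i^2}{c_i}-\sum_{k<s}\Big\|\sum_iw_iy_k^i-\hat g_k\Big\|^2.\tag{5}$$
Complete the step with the estimate $\hat g_s=\sum_iw_{s,i}\,y_s^i$.

If $f=0$, we skip the filter and let $\hat g_s$ be the plain average.

**Algorithm 2: Stable Descent**

Run at most $17K$ phases.

- **If $\gamma\ge\epsilon^2/L$,** let $\eta=\gamma/(\epsilon Jm)$. After each completed step, update $x\leftarrow x-\eta\hat g/\|\hat g\|$, with no move if $\hat g=0$. If the average of $\|\hat g\|$ over a phase is at most $\epsilon/2$, stop and return the models at which that phase completed its steps.
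- **If $\gamma<\epsilon^2/L$,** let $\eta=\epsilon/(4L)$. Hold $x$ fixed during the phase and average its estimates into $\bar g$. If $\|\bar g\|\le\epsilon/2$, stop and return $x$. Otherwise update $x\leftarrow x-\eta\bar g/\|\bar g\|$.

If a phase completes no step, or the phases run out, return $x_0$.

Each filter update sets a weight to zero, so an epoch has at most $n$ updates. The server needs only the Gram matrix of the $Y_i$ and the linear term of (5). A step therefore costs $O(n^2d)+\operatorname{poly}(n)$ operations.

### B. Theoretical Results and Analysis

Throughout this subsection, $\sqrt\delta H\le\epsilon_0$. Probabilities concerning an epoch or phase are conditional on everything before it. Write $g_s=\nabla\mathcal L(x^{(s)})$.

Clipping changes a vector $g$ by at most $\|g\|^h\lambda^{1-h}$ and leaves squared norm at most $\|g\|^h\lambda^{2-h}$. By Assumption 3, a clipped gradient thus has bias at most $\epsilon_0$ and second moment at most $\lambda^2/N_0$. Centering it and dividing by $2\lambda$, we obtain for honest $i$

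$$y_s^i=\mu_s^i+\frac{2\epsilon_0n}r\,z_s^i,\qquad\|\mu_s^i-\nabla\mathcal L_i(x^{(s)})\|\le\epsilon_0.\tag{6}$$

Here $z_s^i$ is a sum of $b$ *noise terms*. Given the past, the noise terms of a step are independent and centered. Each has norm at most $1$ and second moment at most $r/(nb)$. Steps following an abort are assigned zero noise.

**Lemma 1** (Pinelis and Sakhanenko [23])**.** For independent centered Euclidean random vectors $\xi_l$ and $\theta>0$,
$$\mathbb E\cosh\Big(\theta\Big\|\sum_l\xi_l\Big\|\Big)\le\prod_l\mathbb E\big[e^{\theta\|\xi_l\|}-\theta\|\xi_l\|\big].$$
In particular, if all $\|\xi_l\|\le1$, then $\mathbb Ee^{\theta\|\sum_l\xi_l\|}\le2\exp(e^\theta\sum_l\mathbb E\|\xi_l\|^2)$.

We first compare the online estimates with any weighting chosen in hindsight.

**Lemma 2** (Tracking Error)**.** Let $f\ge1$, and suppose step $s$ is completed with filter weights $c$. Then (5) has a unique minimizer, and every feasible $w$ satisfies
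$$\sum_{k\le s}\Big\|\sum_iw_iy_k^i-\hat g_k\Big\|^2\le\Lambda\Big(\sum_i\frac{w_i^2}{c_i}-\frac1n\Big).$$

*Proof.* Let $\Phi_s$ be (5) with the sum extended to $k\le s$. If $a\ne0$ is a difference of feasible vectors, then $\sum_ia_i=0$, so
$$\sum_{k\le s}\Big\|\sum_ia_iy_k^i\Big\|^2=\Big\|\sum_ia_i(Y_i-\bar Y_c)\Big\|^2\le\|\Sigma_c\|\sum_i\frac{a_i^2}{c_i}<\Lambda\sum_i\frac{a_i^2}{c_i}.$$
Hence both (5) and $\Phi_s$ are strictly convex quadratics on the feasible affine space.

The term $k=s$ and its gradient vanish at $w_s$, so $w_s$ also minimizes $\Phi_s$. Since the weights $c_i$ only decrease,
$$\min\Phi_s=\Phi_s(w_s)\ge\Phi_{s-1}(w_s)\ge\min\Phi_{s-1}.$$
Finally, $\Phi_0(w)=\Lambda\|w\|^2$ has minimum $\Lambda/n$. Thus $\Phi_s(w)\ge\Lambda/n$, which is the claim. □

**Lemma 3** (Epoch Error)**.** The completed steps of an epoch satisfy
$$\sum_s\|\hat g_s-g_s\|\le C_3\epsilon_0(m+U/r),$$
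where $C_3$ depends only on $\nu$ and $C_1$, and $U\ge0$ is a random variable with $\mathbb Ee^{U/2}\le e^{5M}$.

*Proof.* For $S\subseteq\mathcal H$, put $U_S=\sum_{s\le m}\|\sum_{i\in S}z_s^i\|$, and let $U=U_{\mathcal H}+\max_{|S|\le2f}U_S$.

Let $c$ be the weights at the last completed step, and let $W=\sum_{i\in\mathcal H}c_i$. The abort rule gives $W\ge n-(2+\nu/2)f\ge\nu n/6$. Take $w_i=c_i/W$ on $\mathcal H$ and $w_i=0$ elsewhere. Lemma 2 and Cauchy–Schwarz give
$$\sum_s\Big\|\sum_iw_iy_s^i-\hat g_s\Big\|\le\sqrt{m\Lambda(1/W-1/n)}\le m\epsilon_0\sqrt{18C_1/\nu}.$$
For $f=0$ the left side is zero.

It remains to compare $\sum_iw_iy_s^i$ with $g_s$ using (6). The clipping bias contributes at most $\epsilon_0$ per step. Heterogeneity contributes, per step,
$$\frac1W\Big\|\sum_{i\in\mathcal H}(1-c_i)\big(\nabla\mathcal L_i(x^{(s)})-g_s\big)\Big\|\le\frac{\sqrt{2fn}\,H}W\le\frac{9\epsilon_0}\nu .$$
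The vector $(1-c_i)_{i\in\mathcal H}$ is a convex combination of indicators of sets of size at most $2f$. Hence $\sum_s\|\sum_{i\in\mathcal H}c_iz_s^i\|\le U$, and the noise contributes at most $12\epsilon_0U/(\nu r)$ in total. This proves the error bound.

Applying Lemma 1 step by step yields $\mathbb Ee^{\theta U_S}\le2^m\exp(e^\theta M|S|/n)$. In particular, $\mathbb Ee^{U_{\mathcal H}}\le e^{4M}$. For $f\ge1$, take $\theta=\log(en/(2f))\ge1$. There are at most $e^{2f\theta}$ sets of size at most $2f$, so
$$\mathbb Ee^{\theta\max_SU_S}\le e^{2f\theta+4M}\le e^{6M\theta}.$$
Jensen's inequality gives $\mathbb Ee^{\max_SU_S}\le e^{6M}$, which is trivial for $f=0$. Cauchy–Schwarz finishes the proof. □

Next we show that aborts are rare. The noise histories $Z_i=(z_1^i,\dots,z_m^i)\in\mathbb R^{md}$ are dependent across clients, because every client influences later models.

**Lemma 4** (Spectrum of the Honest Noise)**.** Let $f\ge1$. With probability at least $1-e^{-4M}$, some $\mathcal G\subseteq\mathcal H$ with $|\mathcal H\setminus\mathcal G|\le\nu f/4$ satisfies $\|\sum_{i\in\mathcal G}Z_iZ_i^\top\|\le C_4r$. The constant $C_4$ depends only on $\nu$.

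*Proof.* Embed the noise terms in $\mathbb R^{md}$, and let $V$ be the sum of their conditional covariances. This matrix is block diagonal, and each block has trace at most $r$. Thus $\|V\|\le r$ and $\operatorname{tr}V\le M$. For $\theta\in\mathbb R^{md}$, define
$$\Pi(\theta)=e^{-\theta^\top V\theta}\prod_{i\in\mathcal H}\big(1+\langle\theta,Z_i\rangle^2\big).$$
Reveal the noise terms one at a time. A term $\xi$ with conditional covariance $V_\xi$ changes only one factor of the product, and
$$\mathbb E\big[1+(a+\langle\theta,\xi\rangle)^2\big]\le(1+a^2)e^{\theta^\top V_\xi\theta}.$$
Hence $\mathbb E\Pi(\theta)\le1$. Let $\pi=\mathcal N(0,I/r)$. By Markov's inequality, $\int\Pi\,d\pi\le e^{4M}$ with probability at least $1-e^{-4M}$. We work on this event.

For any $X\succeq0$ with trace $1$, the law $\rho=\mathcal N(0,I/r+mX)$ has $\mathrm{KL}(\rho\|\pi)\le M/2$. The variational inequality $\int\log\Pi\,d\rho\le\mathrm{KL}(\rho\|\pi)+\log\int\Pi\,d\pi$ gives
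$$\sum_{i\in\mathcal H}\int\log(1+\langle\theta,Z_i\rangle^2)\,d\rho\le\frac{\operatorname{tr}V}r+m\operatorname{tr}(XV)+\frac{9M}2\le7M.$$
Under $\rho$, the variable $\langle\theta,Z_i\rangle$ is centered Gaussian with variance at least $a_i=mZ_i^\top XZ_i$. Its square is therefore at least $a_i$ with probability greater than $0.3$. Consequently $\sum_i\log(1+a_i)\le24M$.

At most $\nu f/8$ indices have $\log(1+a_i)>576/\nu$. Indeed, by (4), either $M\le3f$, or $m=b=1$ and all $a_i\le1$. Since $a\le(1+a)\log(1+a)$, the remaining indices satisfy $\sum_iZ_i^\top XZ_i\le C_4r/2$, where $C_4=48e^{576/\nu}$.

Apply the minimax theorem to the bilinear form $\sum_i\alpha_iZ_i^\top XZ_i$, over these matrices $X$ and over $\alpha\in[0,1]^{\mathcal H}$ with $\sum_i(1-\alpha_i)\le\nu f/8$. It yields a single $\alpha$ with $\|\sum_i\alpha_iZ_iZ_i^\top\|\le C_4r/2$. Take $\mathcal G=\{i:\alpha_i\ge1/2\}$. □

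**Lemma 5** (Rare Aborts)**.** With $C_1=208(8+8C_4)/\nu^2$, an epoch aborts with probability at most $e^{-4M}$.

*Proof.* We may assume $f\ge1$ and the event of Lemma 4. Fix a filter update in step $s$, and put $\mu=(g_1,\dots,g_s)$. By (6), $H^2\le\epsilon_0^2n/f$ and $f\le mr$,
$$\sum_{i\in\mathcal G}\langle v,Y_i-\mu\rangle^2\le4mn(H^2+\epsilon_0^2)+\frac{8C_4\epsilon_0^2n^2}r\le\Lambda_0:=\frac{\nu^2\Lambda}{208}.$$
At most $k=(1+\nu/4)f$ clients lie outside $\mathcal G$. So at least $n/2-k\ge\nu n/12$ members of $\mathcal G$ have projections at least as far from $\langle v,\mu\rangle$ as the median is. The squared distance of the median from $\langle v,\mu\rangle$ is thus at most $12\Lambda_0/(\nu n)$, and
$$\sum_{i\in\mathcal G}\tau_i\le(2+24/\nu)\Lambda_0\le\nu\Lambda/8.$$
On the other hand, $\sum_ic_i\tau_i\ge v^\top\Sigma_cv\ge\Lambda$.

Hence at most a fraction $\nu/8$ of the weight removed by any update comes from $\mathcal G$. The total removed weight is at most $k/(1-\nu/8)\le(1+\nu/2)f$, so no abort occurs. □

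**Lemma 6** (Phase Error)**.** Let $C_2=208C_3$. With probability at least $1-2e^{-JM}$, a phase completes $P\ge Jm/2$ steps, and their errors satisfy $\sum\|\hat g_s-g_s\|\le P\epsilon/8$.

*Proof.* By Lemma 5, at least half of the epochs abort with probability at most $2^Je^{-2JM}\le e^{-JM}$. By Lemma 3 and Markov's inequality, the $J$ variables $U$ sum to more than $12JM$ with probability at most $e^{-JM}$. Outside these events, the total error is at most $13C_3Jm\epsilon_0\le P\epsilon/8$. □

**Theorem 1** (Convergence without Catastrophic Failures)**.** Suppose Assumptions 1–3 hold, $\epsilon\ge C_2\sqrt\delta H$, $K\ge1$ and $\omega\le1/10$. Then Algorithm 2 is $(\epsilon,\gamma,\omega)$-stable, and it uses
$$T\lesssim\frac{L\Delta}{\epsilon^2}\Big(1+\frac Nn\Big)+K\Big(\delta+\frac{\log(K/\omega)}n\Big)N$$
rounds.

*Proof.* By the choice of $J$, the conclusion of Lemma 6 holds in all phases with probability at least $1-\omega$. In both modes $\eta\le\epsilon/(4L)$. Smoothness then shows that a move from $x$ to $x^+$ based on an estimate $\hat g$ satisfies
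$$\mathcal L(x^+)-\mathcal L(x)\le\eta\big(-\|\hat g\|+\|\hat g-\nabla\mathcal L(x)\|+\epsilon/8\big).\tag{7}$$

Suppose $\gamma\ge\epsilon^2/L$. By (7), the loss rises by at most $\eta P\epsilon/4\le\gamma/4$ over any interval within a phase. A phase that does not stop lowers the loss by at least $\eta P\epsilon/4\ge\gamma/8$. Any interval of the run consists of such phases and at most two other pieces, each within a phase. The drawdown is therefore at most $\gamma/2$.

Suppose $\gamma<\epsilon^2/L$. Then $\|\bar g-\nabla\mathcal L(x)\|\le\epsilon/8$. By (7), every move lowers the loss by at least $\bar\gamma/16$, so the drawdown is zero.

In both modes the algorithm stops within $16K+1\le17K$ phases. The returned list has average gradient norm at most $\epsilon/2+\epsilon/8$.

A phase takes at most $Jmb$ rounds. Since $mb=MN_0/n\le\delta N_0+b$,
$$Jmb\le\frac{5L\bar\gamma}{\epsilon^2}\,b+\Big(\delta+\frac{\log(34K/\omega)}n\Big)N_0.$$
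Multiply by $17K$, and use $b\le1+N_0/n$ and $N_0=C_2^qN$. □

## VI. Lower Bounds and Further Discussions

All instances below are homogeneous, so they are admissible for every $H\ge0$. Their stochastic gradients have $L^h$ norm at most $G/2$, so they also meet the additional central-moment condition of [1]. If an algorithm stops early, we repeat its last model.

### A. A Byzantine Speed Limit

Under heavy tails, all evidence that a direction leads downhill may come from rare large gradients. When the slope turns uphill, the Byzantine clients can keep supplying this evidence for about $\delta N$ rounds.

**Theorem 2** (Cost of Byzantine Clients)**.** Let $\omega\le1/10$, $K\ge136$ and $\epsilon\le G/12$. Every $(\epsilon,\gamma,\omega)$-stable algorithm needs $T\gtrsim K\delta N$ rounds, even for convex losses in one dimension.

*Proof.* We may assume $f\ge1$.

*Instances.* Put
$$a=2\epsilon,\quad w_0=\frac{2a}L,\quad R=\frac\Delta{2a},\quad p=\Big(\frac{12\epsilon}G\Big)^q,\quad\varphi_z(x)=1\wedge\frac{(x-z)_+}{w_0}.$$
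For $z\in[0,R]$, let $\mathcal L^z$ have derivative $a(2\varphi_z-1)$. This loss is convex and $L$-smooth, with gap at most $aR+aw_0/4\le\Delta$. Outside $(z,z+w_0)$, it equals $a|x-z-w_0/2|$ plus a constant.

The oracle returns the *spike* $a-2a/p$ with probability $p(1-\varphi_z(x))$, and returns $a$ otherwise. It is unbiased and has $L^h$ norm at most $3ap^{-1/q}=G/2$.

In the *reference run*, nobody attacks and every answer is a spike with probability $p$. It agrees with the attack-free run on $\mathcal L^R$ until a query exceeds $R$. Since $|(\mathcal L^R)'|=2\epsilon$ on $(-\infty,R]$, the reference run exceeds $R$ with probability at least $0.9$.

*Attack.* Fix $z$. Let $t_z$ be the first round with $x_t>z$, and let $\tau=1+\lfloor\delta/(10p)\rfloor$. Before training, mark each pair $(i,l)$ with $i\in[n]$ and $0\le l<\tau-1$ independently with probability $p$. Clients with a mark are Byzantine.

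These clients follow the protocol with one change. At a marked pair $(i,l)$, client $i$ replaces its oracle answer in round $t_z+l$ by one that is a spike with probability $1-(1-p)(1-\varphi_z(x))$. Averaged over the fresh mark, the spike probability is
$$(1-p)\,p(1-\varphi_z)+p\big(1-(1-p)(1-\varphi_z)\big)=p.$$
The queries up to round $t_z+\tau-1$ therefore have exactly the reference law.

By Markov's inequality, more than $f$ clients are marked with probability at most $0.1$. In that case the adversary does not attack. Let $E_z$ be the event that the queries up to round $t_z+\tau-1$ have $\mathcal L^z$-drawdown greater than $\gamma$. Stability implies
$$\mathbb P_{\rm ref}(E_z)\le\omega+0.1\le0.2.\tag{8}$$

*Counting dangerous turning points.* In the reference run, let $X_j$ be the largest query up to round $j\tau$, for $0\le j\le\lceil T/\tau\rceil$. Put $w=2w_0+\gamma/a$, and suppose that
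$$X_j\le z<(X_j+X_{j+1}-w)/2.$$
Then $t_z>j\tau$, so $X_{j+1}$ is queried by round $t_z+\tau-1$. Also $X_{j+1}>z+w_0$, and hence
$$\mathcal L^z(X_{j+1})-\mathcal L^z(X_j)=a(X_j+X_{j+1}-2z-w_0)>\gamma.$$
Thus $E_z$ occurs.

These intervals of $z$ are disjoint. When the run exceeds $R$, they cover a length of at least $(R-\lceil T/\tau\rceil w)/2$ inside $[0,R]$. Integrating (8) over $z$ now forces
$$\lceil T/\tau\rceil\ge\frac R{2w}=\frac\Delta{64\epsilon^2/L+4\gamma}\ge\frac K{68}.$$
Therefore $T\ge K\tau/136\ge K\delta/(1360p)$. □

**Remark 1** (No Fast Path)**.** The proof uses convergence only in a run without attacks, and uses attacks only to test the drawdown. An algorithm that is safe under attack is therefore slow even when every client is honest.

### B. The Cost of Sampling and Confidence

We construct a function with $Q$ hidden directions that must be discovered in order. Following a direction with the wrong sign raises the loss.

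Write $x=(x[1],\dots,x[Q])$ with blocks in $\mathbb R^B$, and fix signed coordinate vectors $u_1,\dots,u_Q\in\mathbb R^B$. Let
$$S(s)=\sin^2\!\big(\tfrac\pi2(s_+\wedge1)\big),\qquad\Xi(s)=\sqrt{1+s_+^2}-1,\qquad\chi(s)=1-S(4s-1).$$
With $y=x[j]$, define
$$\phi_j=S(32\|y-u_j\|),\qquad\beta_j=1-S(\|y-u_j\|/5),$$
$$a_j=\Xi(\|y\|-2)+\Xi(160\mu_j),\qquad\mu_j=-\langle u_j,y\rangle-\tfrac34\|y\|-\tfrac18.$$
We call the two terms of $a_j$ the *wall* and the *hill*. Finally, set
$$D_j=\sum_{l<j}\phi_l+\sum_{l\le Q}a_l,\qquad\Gamma=\sum_j\phi_j\beta_j\,\chi(D_j),\qquad F=\sum_j(a_j+2\phi_j)-\Gamma.$$
The term $\Gamma$ guides block $j$ towards $u_j$, but only when the unused progress $D_j$ is below $1/2$.

Let $\mathcal C_j=\{y:|\langle u_j,y\rangle|>\frac34\|y\|\}$. These double cones are disjoint for different axes. Near any point with $x[j]\notin\mathcal C_j$, we have $\phi_j=1$ and the $j$th hill vanishes.

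Let $F^j$ be obtained from $F$ by setting $\phi_l=1$ and $\beta_l=0$, and deleting the hill, for every $l>j$. It depends only on $u_1,\dots,u_j$, and $F^Q=F$.

**Lemma 7** (Properties of the Chain)**.**

(a) $F\ge0$ and $F(0)\le2Q$. Each $F^j$ is $C$-smooth, with $\|\nabla F^j\|\le C\sqrt Q$ and $\|\nabla F^j-\nabla F^{j-1}\|\le C$.

(b) If $\phi_Q(x)=1$, then $\|\nabla F(x)\|>10^{-3}$.

(c) Suppose $D_j(x)<1/2$, $\|x'[j]+u_j\|\le1/32$, and $x'[l]\notin\mathcal C_l$ for all $l>j$. Then $F(x')-F(x)>6$.

*Proof.* (a) The functions $\phi_j$, $a_j$ and $\psi_j=\phi_j\beta_j$ have bounded Lipschitz gradients, with absolute constants. For the hill, this uses that $\mu_j\ge0$ implies $\|y\|\ge1/2$. Each $D_j$ is block separable, and so is also $C$-smooth. A nonnegative $C$-smooth function $\psi$ satisfies $\|\nabla\psi\|^2\le2C\psi$. Therefore
$$\|\nabla\psi_j\|\le C\sqrt{\phi_j},\qquad\|\nabla D_j\|\le C\sqrt{D_j}.$$

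Only indices in $\mathcal J=\{j:D_j\le1/2\}$ contribute to $\Gamma$ and its derivatives. This set is an initial segment, so $\sum_{j\in\mathcal J}\phi_j\le3/2$. It follows that $0\le\Gamma\le3/2$. The $\nabla\psi_j$ lie in different blocks, so also $\|\nabla\Gamma\|\le C$. Along a line with unit direction $v$, the second derivative of $\Gamma$ is almost everywhere bounded in absolute value by
$$C\sum_{j\in\mathcal J}\big(\|v[j]\|^2+\sqrt{\phi_j}\,\|v[j]\|+\phi_j\big)\le C'.$$
The same bounds hold after truncation. The separable parts of $F^j$ and $F^{j-1}$ differ in one block only. Together with $\Gamma\le\sum_j\phi_j$ and $a_j(0)=0$, this proves (a).

(b) Let a dot denote the derivative in block $j$ along $(y-u_j)/\|y-u_j\|$, taken to be zero if $y=u_j$. Then $\dot\phi_j=32\pi\sqrt{\phi_j(1-\phi_j)}$ and $\dot\beta_j\le0$. The wall has derivative at least $\Xi'(\|y\|-2)/3$. Where $\mu_j\ge0$,
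$$\langle\nabla\mu_j,y-u_j\rangle\ge\mu_j+\tfrac18+\tfrac14\ge\tfrac38,$$
so the hill has nonnegative derivative too. As a function of the variables $a_j,\phi_j,\beta_j$, $F$ has partial derivatives at least $1$ in $a_j$ and in $\phi_j$. Hence
$$\|\nabla_{x[j]}F\|\ge\dot a_j+\dot\phi_j+\phi_j\chi(D_j)|\dot\beta_j|.\tag{9}$$

Suppose $\|\nabla F(x)\|\le10^{-3}$. The wall then forces $\|x[j]\|\le3$ for all $j$, and so the hill has derivative at least $15\,\Xi'(160\mu_j)$. Both arguments of $\Xi$ are thus at most $1$, where $\Xi\le(\Xi')^2$. Consequently $a_j\le9\dot a_j^2$, and (9) gives
$$\sum_j\big(a_j+2\phi_j(1-\phi_j)\big)\le9\cdot10^{-6}.$$
If $\phi_Q=1$, take the first $j$ with $\phi_j>1/2$. Then $D_j\le1/4$, so $\chi(D_j)=1$. Moreover $1/64\le\|x[j]-u_j\|\le4$, so $|\dot\beta_j|\ge\frac\pi{10}\sin\frac\pi{320}>0.003$. This contradicts (9).

(c) We have $F(x)<1+2(Q-j+1)$. At $x'$, we have $\phi_l=1$ for $l\ge j$, and $\mu_j\ge1/16$, so $a_j\ge\Xi(10)>9$. Thus $F(x')>9+2(Q-j+1)-3/2$. □

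**Theorem 3** (Cost of Sampling and Confidence)**.** Let $\omega\le1/10$ and $L\Delta\le G^2$, and let $K$ exceed a sufficiently large absolute constant. Even without Byzantine clients, every $(\epsilon,\gamma,\omega)$-stable algorithm satisfies, in some dimension,
$$T\gtrsim\frac{L\Delta}{\epsilon^2}\Big(1+\frac Nn\Big)\qquad\text{and}\qquad T\gtrsim K\log(K/\omega)\,\frac Nn.$$

*Proof.* Draw the $u_j$ independently and uniformly, with $B=10QT$.

*Oracle.* Let $\iota(x)$ be the largest $j$ such that $x[j]\in\mathcal C_j$ or $D_j(x)<1/2$, and let $\iota(x)=1$ if there is none. For $j=\iota(x)$ we have $\nabla F(x)=\nabla F^j(x)$. Put $g_0=\nabla F^{j-1}(x)$, and let $g_\pm$ be $\nabla F^j(x)$ computed with $\pm u_j$ in place of $u_j$.

Each sample consists of a *spike* indicator $I\sim\mathrm{Bernoulli}(p)$ and an independent sign $\zeta$ with $\mathbb P(\zeta=+)=3/4$. The oracle returns
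$$g_0+\frac Ip\Big(\frac32g_\zeta-\frac12g_{-\zeta}-g_0\Big).$$
Its mean is $g_+=\nabla F(x)$. For given $j$, the answer involves $u_j$ only at a spike, and then only through $\zeta u_j$.

*Scaling.* Let $A$ be $C'\epsilon^2/L$ for the first bound and $C'\bar\gamma$ for the second. Set
$$\mathcal L(x)=A\,F(10^3\epsilon x/A),\qquad Q=\lfloor\Delta/(2A)\rfloor,\qquad p=(C''\epsilon/G)^q,$$
and scale the oracle accordingly. Its $L^h$ norm is at most $C\epsilon(\sqrt Q+p^{-1/q})$, and $\epsilon^2Q\le G^2/(2C')$. For large $C'$ and $C''$, Lemma 7(a) shows that the instance is admissible. Since $\epsilon^2\le G^2/K$, taking $K$ large ensures $p\le1$ and $Q\ge2$. We now work in the coordinates of $F$.

*Cones cannot be guessed.* Let $t_j$ be the first round with $D_j(x_t)<1/2$, so $t_1=0$. Let $s_j$ be the first round at or after $t_j$ in which some client has a spike. Both sequences are nondecreasing and may take the value $\infty$. Call the run *lucky* if $x_t[j]\in\mathcal C_j$ for some $j$ and some $t\le s_j$.

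Consider such a pair $(t,j)$ with $t$ minimal. Every earlier query avoids $\mathcal C_l$ for all $l\ge j$. Such a query either has $\iota<j$, or has $\iota=j$ and receives no spike. Which case holds, and the answer, can be computed without $u_j,\dots,u_Q$.

Hence $x_t$ is a query of a simulated run that is independent of $u_j$. Each query of that run falls in $\mathcal C_j$ with probability at most $1/B$. The real run is therefore lucky with probability at most $QT/B=0.1$.

Call a run *regular* if it is not lucky and meets both conditions of Definition 1. This has probability at least $0.8$. By Lemma 7(b), a regular run queries a point with $\phi_Q<1$, which it can only do after $s_Q$. Likewise $t_{j+1}>s_j$ for each $j<Q$. Thus $s_1<\dots<s_Q<T$.

*First bound.* A regular run has at least $Q$ rounds with a spike. The expected number of such rounds is at most $T(1\wedge np)$. Hence $T(1\wedge np)\ge0.8Q$, which is the first claim.

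*Second bound.* Let $\theta_j$ be the first round in which block $j$ is within $1/32$ of $u_j$ or of $-u_j$. Call guess $j$ *right* in the first case and *wrong* in the second. Put $k=8npT/Q$. Let $E_j$ be the event that $\theta_j<T$ and the following hold:

1. No query up to round $\theta_j$ has a block $l>j$ in $\mathcal C_l$.
2. Some query before $\theta_j$ has $D_j<1/2$ and block $j$ outside $\mathcal C_j$.
3. Guesses $1,\dots,j-1$ occur before $\theta_j$ and are right.
4. The rounds $t<\theta_j$ with $\iota(x_t)=j$ contain at most $k$ spikes in total.

Split $E_j$ into $E_j^+$ and $E_j^-$ according to whether guess $j$ is right or wrong. By Lemma 7(c), conditions 1 and 2 together with a wrong guess imply a drawdown above $6A\ge\gamma$. By condition 3, the events $E_j^-$ are disjoint. Hence $\sum_j\mathbb P(E_j^-)\le\omega$.

In a regular run, $t_j\le s_j<\theta_j<T$ for all $j$, and $\theta_j\le t_{j+1}$ for $j<Q$. So conditions 1 and 2 hold for every $j$, all guesses are right, and condition 3 holds as well. With probability at least $1/2$, the run is regular and has at most $4npT$ spikes. Condition 4 then holds for at least $Q/2$ indices. Thus $\sum_j\mathbb P(E_j^+)\ge Q/4$.

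Now fix the algorithm's randomness. On $E_j$, reverse $u_j$ and the signs $\zeta$ of the spikes counted in condition 4. Before $\theta_j$, we have $\phi_j=1$ for both signs of $u_j$. By condition 1, $\iota(x_t)\le j$ in these rounds, and its value does not depend on the sign of $u_j$. Every answer before $\theta_j$ is therefore unchanged, and so is every query up to $\theta_j$.

This map is thus a bijection from $E_j^+$ to $E_j^-$, and it multiplies the probability of each outcome by at least $3^{-k}$. We conclude that $\omega\ge3^{-k}Q/4$, that is,
$$T\ge\frac Q{8np}\log_3\frac Q{4\omega}.$$
Since $Q\asymp K$ and $1/p\asymp N$, the second claim follows. □

### C. The Complete Trade-off

**Theorem 4** (Minimax Round Complexity)**.** There is an absolute constant $c>0$ such that the following holds. Let $h\in(1,2]$, $n\ge(2+\nu)f$, $0<\omega\le1/10$ and $L\Delta\le G^2$. For all $\epsilon>0$ and $\gamma$ with
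$$C_2\sqrt\delta H\le\epsilon\le\sqrt{cL\Delta},\qquad0\le\gamma\le c\Delta,$$
we have, with $K$ and $N$ as in (2),
$$T^\star\asymp\frac{L\Delta}{\epsilon^2}\Big(1+\frac Nn\Big)+K\Big(\delta+\frac{\log(K/\omega)}n\Big)N.$$

*Proof.* The conditions give $K\ge1/c$ and $\epsilon\le\sqrt c\,G$. For small $c$, Theorems 1–3 all apply. The largest of the three lower bounds is at least a third of their sum. □

**Remark 2** (Monotone Training)**.** For $0\le\gamma\le\epsilon^2/L$, Theorem 4 reads
$$T^\star\asymp\frac{L\Delta}{\epsilon^2}\Big[1+\Big(\delta+\frac1n\log\frac{L\Delta}{\epsilon^2\omega}\Big)\Big(\frac G\epsilon\Big)^{\frac h{h-1}}\Big].$$
The factor $\sqrt\delta$ in (1) is thus avoidable, even under a stronger requirement. The factor $\delta$ is necessary, and the logarithm is necessary even on a single reliable machine.

**Remark 3** (When Linear Speedup Returns)**.** Suppose $N\ge n$. The fault-free complexity $L\Delta N/(n\epsilon^2)$ is attainable exactly when
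$$\bar\gamma\gtrsim\big(f+\log(K/\omega)\big)\frac{\epsilon^2}L.$$
Each Byzantine client therefore requires a tolerance of about one gradient step's progress. If $\gamma$ is a fixed fraction of $\Delta$, all Byzantine clients together cost only $O(\delta N)$ additional rounds.

**Remark 4** (Scope)**.** The drawdown constraint covers every model at which gradients are evaluated, as in the protocol of [1]. The drawdown-dependent lower bounds do not apply if the server may explore with separate models whose loss is irrelevant. The hard instances use general unbiased gradient oracles, which need not be gradients of smooth sample losses. The condition $L\Delta\le G^2$ is used only in Theorem 3. The constants in Theorem 1 are large and have not been optimized.

## VII. Conclusions

We determined the number of rounds needed for Byzantine-resilient FL under heterogeneity and heavy tails when the loss may never rise by more than a prescribed amount. Beyond the fault-free cost, an algorithm must pay for one robust verification each time the loss falls by $\gamma\vee\epsilon^2/L$, and this suffices. The result explains the usual Byzantine and logarithmic factors as the price of monotone training, and gives the tolerance at which they disappear. The corresponding trade-offs with local updates, or with only a central moment bound, remain open.
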